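# Cryptomorphism by Counting for First-Order Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two types are cryptomorphic if there are mutually inverse definable maps between them. We determine when this happens for first-order dependent types. These are built from a unit type and declared families of sets using $+$, $\times$, $\to$, and $\Sigma$ and $\Pi$ over the declared families, with no empty type and no equality. Two such types are cryptomorphic in extensional Martin-Löf type theory exactly when they have the same number of elements in every finite structure. Every counting identity between them therefore has a canonical bijective proof, valid for infinite structures and in every topos. The relation is decidable. Both the counting criterion and decidability fail if types may depend on Booleans computed from bound higher-order variables.

## 1 Introduction

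When two kinds of object always come in equal numbers, one suspects that they describe the same data. McAllester's set-theoretic type theory [17] makes this suspicion precise and also explains why it can be wrong. Following Birkhoff and Rota, he calls two types *cryptomorphic* when well-typed expressions define mutually inverse maps between them. What he calls Voldemort's theorem restricts such expressions to naming canonical objects. A finite set has as many linear orders as permutations. But one permutation is canonical and, once there are two elements, no linear order is [12]. So these types are not cryptomorphic.

In general a bijection obtained by counting need not be canonical, and a canonical bijection need not be definable. We show that for first-order dependent types neither gap occurs.

**First-Order Types.** We start from declared families of sets, such as a set $V$ of vertices and a set $A(x,y)$ of arrows for each $x,y:V$. Later families may depend on elements of earlier ones. A first-order type is built from these and $1$ using $+$, $\times$, $\to$, $\Sigma$ and $\Pi$, where the variables bound by $\Sigma$ and $\Pi$ range over declared families. For example, an element of $\Pi_{x:V}\Sigma_{y:V}A(x,y)$ selects an arrow out of each vertex. Quantifiers may alternate and function types may nest without limit. These are the formulas of first-order logic without falsity or equality, read as types.

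**Counting Suffices.** Our main result, Theorem 3, states that the following are equivalent for first-order types $\sigma$ and $\tau$.

- They have the same cardinality in every finite structure.
- They are in canonical bijection in every structure, finite or infinite.
- They are isomorphic in every topos.
- Mutually inverse maps between them are definable in extensional Martin-Löf type theory.

These conditions are decidable. Section 6 adds function symbols to ordinary many-sorted languages. It also shows that the equivalence and decidability both fail under higher-order dependence.

**An Example.** Let $A$ and $C$ be families over $V\times V$. Write $a=A(x,y)$, $b=A(y,x)$ and $c=C(x,y)$, and consider

$$\Pi_{x,y:V}\;\big((1+a^3)(1+b)+c\,(1+a^2+a^4)(1+b+b^2)\big),$$

$$\Pi_{x,y:V}\;\big((1+a)(1+b^3)+c\,(1+a+a^2)(1+b^2+b^4)\big).$$

As polynomials the two bodies are $u\cdot(1-a+a^2)$ and $u\cdot(1-b+b^2)$ for the same $u$. The cardinalities agree because the second factor can be moved from $(x,y)$ to $(y,x)$. But that factor is not a type. Moreover, a definable bijection can neither prefer one of these two pairs nor test whether $x=y$. The theorem says that such a bijection nevertheless exists.

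**Tame Sections.** The proof has two parts. First we assign each type a normal form and show that finite structures distinguish different normal forms. Second, in an arbitrary topos, we single out a class of *tame* sections. A type has only finitely many tame sections over a given base, and their number depends only on its normal form. A counting argument then produces an isomorphism.

**Counting vs. Earlier Treatments of Isomorphism.** For simple types built from $1$, $\times$ and $\to$, Soloviev [19] showed that isomorphism coincides with arithmetic equality. With sums, Wilkie [20] found true identities that do not follow from the usual laws of exponentiation. Fiore, Di Cosmo and Balat [7] showed that an infinite family of these identities are type isomorphisms. Ilik [10] records the general case as unknown and obtains isomorphisms separately for each choice of finite base types. Altenkirch [1] derived Wilkie's identity using dependent types and conjectured that his system of dependent isomorphisms is complete and decidable; see also [2]. Simple types are the case of our theorem in which no family has parameters, though we work with extensional equality rather than $\beta\eta$-conversion.

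Types built from $\Sigma$, $\times$ and $+$ alone are unions of conjunctive queries. For these the counting criterion is a form of Lovász's theorem [13, 4, 5]. We know of no earlier criterion or decision procedure that allows $\Sigma$ and $\Pi$ to alternate. In particular, our theorem decides equivalence of positive equality-free first-order queries under the bag semantics in which $\exists$ is a sum and $\forall$ is a product [8].

Three ingredients are borrowed. Our normal form extends Wilkie's [20] to expressions with bound variables. The argument by counting kernels is Lovász's [13]; see [6] for categorical versions. The tests of section 4 are a variant of the assemblies of realizability theory [18].

## 2 Syntax and Semantics

A *signature* is a finite list of symbols for families of sets. Each symbol $S$ has a context of parameters that uses only earlier symbols. A *sort* is an expression $S(y_1,\dots,y_n)$, where the $y_i$ are variables, not necessarily distinct, that can be substituted for the parameters of $S$. As in Makkai's logic with dependent sorts [16], each variable has a fixed sort and each sort has infinitely many variables. A variable of sort $S(y_1,\dots,y_n)$ *depends on* the $y_i$.

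A *context* is a finite set of variables closed under dependence. An *extension* of a context $\Gamma$ is a finite set $X$, disjoint from $\Gamma$, such that $\Gamma\cup X$ is a context. An *isomorphism* of extensions is a bijection which, together with the identity on $\Gamma$, respects sorts.

A *structure* interprets each symbol as a family of sets, called its fibres. It is *inhabited* if no fibre is empty. An *assignment* $\gamma$ gives each variable of $\Gamma$ a value in the fibre named by its sort. Figure 1 lists the first-order types over $\Gamma$ and their values.

| Type over $\Gamma$ | Value at $\gamma$ |
|---|---|
| $1$ | a one-element set |
| $\sigma+\tau$ | the disjoint union of $\sigma(\gamma)$ and $\tau(\gamma)$ |
| $\sigma\times\tau$ | their product |
| $\sigma\to\tau$ | the set of all functions from $\sigma(\gamma)$ to $\tau(\gamma)$ |
| $\Sigma_x\tau$ | the pairs $(a,b)$ with $a$ in the sort of $x$ and $b\in\tau(\gamma[x\leftarrow a])$ |
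| $\Pi_x\tau$ | the functions taking each $a$ in the sort of $x$ into $\tau(\gamma[x\leftarrow a])$ |

**Figure 1: First-Order Types.** In the last two rows $\{x\}$ is an extension of $\Gamma$ and $\tau$ is over $\Gamma\cup\{x\}$.

A sort used as a type abbreviates $\Sigma_x1$, and $\mathbf{Bool}$ abbreviates $1+1$. We write $\Sigma_X$ and $\Pi_X$ for iterated binders. Expressions are identified up to renaming of bound variables. A variable occurring in the sort of a bound variable counts as occurring in the expression. An expression is over any context containing its free variables.

The same clauses interpret types in any elementary topos. A structure then gives, for each symbol, an object over the interpretation of its parameters.

By *MLTT* we mean extensional Martin-Löf type theory with $\Pi$, $\Sigma$, $0$, $1$, disjoint sums and identity types, and with the symbols of the signature as type constants. We assume neither excluded middle nor any further choice principle. Types $\sigma$ and $\tau$ over $\Gamma$ are *cryptomorphic* if MLTT has terms $\Gamma\vdash f:\sigma\to\tau$ and $\Gamma\vdash g:\tau\to\sigma$ that it proves mutually inverse. This is the definition of [17], transferred to MLTT because the calculus of [17] has no primitive sums.

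## 3 Normal Forms

The normal form of a type is a polynomial with two kinds of binder. A monomial $[X;\mu]$ is read as the sum of $\mu$ over all values of the variables $X$. A power $\langle X;\mu;q\rangle$ is read as the product of $q^\mu$ over all values of $X$. The base $q$ is irreducible and may have negative coefficients. Figure 2 defines these by recursion on a height $h$, for all contexts at once.

> There are no powers of height $0$.
>
> A **monomial** over $\Gamma$ of height at most $h$ is a symbol $[X;\mu]$, where $X$ is an extension of $\Gamma$ and $\mu$ is a finite commutative product of powers over $\Gamma\cup X$ of height at most $h$. We identify $\mu$ with $[\emptyset;\mu]$.
>
> The ring $R_h(\Gamma)$ is the free abelian group on these monomials, with $[X;\mu][Y;\nu]=[X\cup Y;\mu\nu]$ for disjoint $X$ and $Y$.
>
> An element is **positive** if it is nonzero and has no negative coefficient. A **prime** is an irreducible element that divides some positive element, has positive coefficient sum, and is not a power.
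>
> A **power** over $\Gamma$ of height at most $h+1$ is a symbol $\langle X;\mu;q\rangle$, where $X$ and $\mu$ are as above, $(X,\mu)\neq(\emptyset,1)$, and $q$ is a prime of $R_h(\Gamma\cup X)$.
>
> The variables $X$ are bound in both symbols. We set $R(\Gamma)=\bigcup_hR_h(\Gamma)$.

**Figure 2: Monomials, Primes and Powers.**

**Unique Factorization.** Given $[X;\mu]$, form a graph whose vertices are the variables in $X$ and the factors of $\mu$. Join two variables if one depends on the other, and join a variable to each factor in which it is free. The components of this graph factor the monomial uniquely into connected monomials. A component with no variable is a single power over $\Gamma$.

So $R_h(\Gamma)$ is the polynomial ring over $\mathbb Z$ on the connected monomials, which we call its *generators*. Enlarging $h$ or $\Gamma$ only adds generators and does not change which of the old elements are prime. For the divisibility condition, set the added generators to $1$.

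Call an element *factorable* if it is a product of primes and powers. Coefficient sum is a ring homomorphism, so every divisor of a positive element is factorable up to sign, and every positive element is factorable. A prime takes a positive value whenever the generators take positive real values. Indeed it cannot vanish on that connected region, and it is positive when all generators are $1$.

We extend the notation $\langle X;\mu;r\rangle$ to all factorable $r$ by making it multiplicative in $r$ and setting

$$\langle\emptyset;1;r\rangle=r,\qquad \langle X;\mu;\langle Y;\nu;q\rangle\rangle=\langle X\cup Y;\mu\nu;q\rangle .$$

The second equation then holds with any factorable element in place of $q$.

Figure 3 defines the normal form $\mathrm{nf}(\tau)\in R(\Gamma)$. It is always positive. It is computable, because factorization of integer polynomials and equality up to renaming are computable.

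The figure refers to the following classes of types. The class $\mathcal T_0$ consists of the products of copies of $1$. The class $\mathcal T_{n+1}$ is the closure of $1$ under $+$, $\times$, $\Sigma$, $\Pi$, and the operations $\tau\mapsto(\sigma\to\tau)$ for $\sigma\in\mathcal T_n$. These classes increase and exhaust the first-order types. A *witness* for a product of powers $\mu$ is a type $M$ such that $\mathrm{nf}(M)=\mu$ and every free variable of $M$ is free in $\mu$.

> Write $\mathrm{nf}(\sigma)=\sum_i[X_i;\mu_i]$, repeating monomials as needed.
>
> $$\begin{aligned}
> \mathrm{nf}(1)&=1 & \mathrm{nf}(\Sigma_x\sigma)&=\textstyle\sum_i[\{x\}\cup X_i;\mu_i]\\
> \mathrm{nf}(\sigma+\tau)&=\mathrm{nf}(\sigma)+\mathrm{nf}(\tau) & \mathrm{nf}(\Pi_x\tau)&=\langle\{x\};1;\mathrm{nf}(\tau)\rangle\\
> \mathrm{nf}(\sigma\times\tau)&=\mathrm{nf}(\sigma)\,\mathrm{nf}(\tau) & \mathrm{nf}(\sigma\to\tau)&=\textstyle\prod_i\langle X_i;\mu_i;\mathrm{nf}(\tau)\rangle
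> \end{aligned}$$
>
> **(3.1)** If $\sigma\in\mathcal T_n$ then each $\mu_i$ has a witness $M_i\in\mathcal T_n$. The sum $\sigma^\circ$ of the types $\Sigma_{X_i}M_i$ is then in $\mathcal T_n$ and has the same normal form as $\sigma$.
>
> **(3.2)** If $\sigma$ and $\tau$ have equal cardinalities at every assignment in every finite inhabited structure, then $\mathrm{nf}(\sigma)=\mathrm{nf}(\tau)$.

**Figure 3: Normal Forms and Their Properties.**

Properties (3.1) and (3.2) are proved in appendices B and C.

## 4 Tame Sections

Fix an elementary topos and a structure in it. Statements about elements are made in the internal logic. Numbers of sections are counted externally.

**Realizers.** Let $Z$ be the coproduct of $1$ and the total objects of the declared families, and let $L$ be its power object. We use the simply typed lambda calculus with products and base types $o_0,o_1,\dots$, all interpreted as $L$. Each $o_k$ has constants $\bot$, $\top$, $\cap$ and $\cup$. There are also constants $\iota:o_{k+1}\to o_k$, interpreted as the identity.

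The *realizer types of level $k$* are $1$, $o_k$, products of types of level $k$, and types $U\to W$ with $U$ of level $k+1$ and $W$ of level $k$. Information can pass from level $k+1$ to level $k$ but not back. In particular, the result of a function variable cannot be used in its argument. This is the source of finiteness.

Figure 4 assigns each first-order type $\tau$ a realizer type $\|\tau\|_k$ of level $k$, whose interpretation is independent of $k$. It also defines when $u$ *realizes* an element $a\in\tau(\gamma)$, written $u\Vdash a$.

> $$\begin{aligned}
> \|1\|_k&=1 & \|\sigma+\tau\|_k&=o_k\times o_k\times\|\sigma\|_k\times\|\tau\|_k\\
> \|\sigma\times\tau\|_k&=\|\sigma\|_k\times\|\tau\|_k & \|\Sigma_x\tau\|_k&=o_k\times\|\tau\|_k\\
> \|\sigma\to\tau\|_k&=\|\sigma\|_{k+1}\to\|\tau\|_k & \|\Pi_x\tau\|_k&=o_{k+1}\to\|\tau\|_k
> \end{aligned}$$
>
> An element $a$ of a declared family is realized by $\{a\}$ alone. The element of $1$ is realized by itself. Pairs, dependent or not, are realized componentwise.
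>
> $(b,b',u,u')\Vdash\mathrm{inl}(a)$ iff $(b,b')=(\top,\bot)$ and $u\Vdash a$.
>
> $(b,b',u,u')\Vdash\mathrm{inr}(a)$ iff $(b,b')=(\bot,\top)$ and $u'\Vdash a$.
>
> For a function $f$, dependent or not, $u\Vdash f$ iff $u(u')\Vdash f(a)$ whenever $u'\Vdash a$.

**Figure 4: Realizers.**

**Tests.** A *test* is an object $T$ together with a finite list $\Theta$ of realizer types, of any levels, and a relation $\theta\Vdash t$ between values of $\Theta$ and elements of $T$. Every element must have a realizer. Different elements may share one. A subobject of a test is a test by restriction.

A map of tests is *tracked* if some tuple of lambda terms carries every realizer of an element to a realizer of its image. An *equivalence* is an isomorphism tracked in both directions.

Fix a level $k$. Let $\gamma$ be any map from $T$ to the object of assignments for $\Gamma$. A *section* $s$ of $\tau$ gives an element $s(t)\in\tau(\gamma(t))$ for each $t\in T$. It is *tame* if there is a term $e:\|\tau\|_k$ in context $\Theta$ such that

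$$\theta\Vdash t\quad\Longrightarrow\quad e(\theta)\Vdash s(t).$$

Tame sections of a sort are defined in the same way, using $o_k$. We write $N_k(\tau;T,\gamma)$ for the number of tame sections, omitting $k$ and $\gamma$ when they are understood. The *kernel* of $s$ is the equivalence relation on $T$ given by $\gamma(t)=\gamma(t')$ and $s(t)=s(t')$.

A *piece* of $T$ is the subobject on which some tame section of $\mathbf{Bool}$ takes its left value. A *component* is a minimal nonzero piece. A test is *connected* if it has exactly two pieces.

The test $T.\sigma$ consists of the pairs $(t,a)$ with $a\in\sigma(\gamma(t))$. Its list is $\Theta$ followed by $\|\sigma\|_{k+1}$, and pairs are realized componentwise. The test $T.x$ is defined likewise from the sort of $x$ and $o_{k+1}$, and it carries the assignment $\gamma(t)[x\leftarrow a]$. We write $T.X$ for the iteration of this over an extension $X$.

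> **(5.1)** Every type or sort has finitely many tame sections over a test.
>
> **(5.2)** The pieces of $T$ form a finite Boolean algebra, and the components are connected. If pieces $U_i$ partition $T$, then the components of $T$ are those of the $U_i$, and $N(\tau;T)=\prod_iN(\tau;U_i)$.
>
> **(5.3)** $N(1;T)=1$ and $N(\sigma\times\tau;T)=N(\sigma;T)N(\tau;T)$. For connected $T$ we have $N(\sigma+\tau;T)=N(\sigma;T)+N(\tau;T)$.
>
> **(5.4)** $N(\Sigma_x\tau;T,\gamma)=\sum_aN(\tau;T,\gamma[x\leftarrow a])$, where $a$ ranges over the tame sections of the sort of $x$.
>
> **(5.5)** $N(\sigma\to\tau;T)=N(\tau;T.\sigma)$ and $N(\Pi_x\tau;T)=N(\tau;T.x)$.
>
> **(5.6)** Let $\sim$ be an equivalence relation on $T$ respected by $\gamma$. Then $T/{\sim}$ is a test whose tame sections correspond to the tame sections over $T$ with kernel containing $\sim$.
>
> **(5.7)** Tame sections and pieces pull back along tracked maps. Over $T$ there are equivalences $T.1\simeq T$, $\;T.(\sigma\times\tau)\simeq T.\sigma.\tau$ and $T.(\Sigma_x\tau)\simeq T.x.\tau$, and independent extensions of $T$ commute. The test $T.(\sigma+\tau)$ is partitioned into two pieces equivalent to $T.\sigma$ and $T.\tau$.

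**Figure 5: Counting Properties.**

The properties in figure 5 are proved in appendix A.

## 5 Soundness and Completeness

In this section we derive the main theorem from the properties in figures 3 and 5. Theorems 1 and 2 concern the fixed structure of section 4.

**Theorem 1.** *Let $\sigma$ and $\tau$ be first-order types over $\Gamma$ and let $k$ be a level. Suppose $N_k(\sigma;T,\gamma)=N_k(\tau;T,\gamma)$ for all $T$ and $\gamma$. Then $\sigma$ and $\tau$ are isomorphic over $\Gamma$. The isomorphism and its inverse are tracked by terms between $\|\sigma\|_k$ and $\|\tau\|_k$.*

*Proof.* Fix $T$ and $\gamma$. The kernels of the tame sections of $\sigma$ and $\tau$ form a finite partial order. For each such kernel $\sim$, the hypothesis for $T/{\sim}$ and (5.6) show that the two types have equally many tame sections with kernel containing $\sim$. By downward induction in the partial order, they have equally many with kernel exactly $\sim$.

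Now let $T$ consist of the pairs $(\gamma,a)$ with $a\in\sigma(\gamma)$. Give it the list $\|\sigma\|_k$, and let $(\gamma,a)$ be realized by the realizers of $a$. The tautological section of $\sigma$ is tame and its kernel is equality. So some tame section of $\tau$ has equality as its kernel. This is a tracked monomorphism $f:\sigma\to\tau$ over $\Gamma$. By symmetry there is a tracked monomorphism $g:\tau\to\sigma$.

By (5.1) there are finitely many tracked endomorphisms of $\sigma$ over $\Gamma$. Hence $(gf)^i=(gf)^{i+m}$ for some $i$ and some $m\geq1$. Cancelling the monomorphism $(gf)^i$ gives $(gf)^m=\mathrm{id}$. Likewise some positive power of $fg$ is the identity. So $f$ is invertible, and its inverse $(gf)^{m-1}g$ is tracked. ∎

**Theorem 2.** *First-order types with the same normal form have the same number of tame sections at every level, over every test and assignment.*

*Proof.* We prove this for types in $\mathcal T_n$ by induction on $n$. For $n=0$ every count is $1$. Assume the statement for $n$ and fix a level $k$. Theorem 1 at level $k+1$ gives the following.

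$$\text{If }M,M'\in\mathcal T_n\text{ and }\mathrm{nf}(M)=\mathrm{nf}(M')\text{, then }T.M\simeq T.M'\text{ over }T.\tag{1}$$

We will extend counting from types to ring elements, including those with negative coefficients.

Call a product of powers *actual* if it has a witness in $\mathcal T_n$. The empty product is actual, and a product of actual products is actual. Define *admissible* expressions by recursion on height. A power $\langle X;\mu;q\rangle$ is admissible if $\mu$ is actual and $q$ is admissible. A ring element is admissible if, for each of its monomials $[X;\mu]$, every factor of $\mu$ is admissible. The admissible elements form the subring generated by the admissible generators. So every divisor of a nonzero admissible element is admissible.

For admissible $r$ and connected $T$ we define an integer $\chi(r;T,\gamma)$. It is additive in $r$ and is given by recursion on height by

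$$\chi([X;\pi_1\cdots\pi_m];T,\gamma)=\sum_\delta\prod_j\chi(\pi_j;T,\delta),\qquad
\chi(\langle X;\mu;q\rangle;T,\gamma)=\prod_U\chi(q;U).$$

In the first formula $\delta$ ranges over the extensions of $\gamma$ to $X$ whose new values are tame. In the second, $M\in\mathcal T_n$ is a witness for $\mu$, and $U$ ranges over the components of $T.X.M$, with the assignment they inherit.

A simultaneous induction on height shows that $\chi$ is well defined, is invariant under equivalences respecting the assignment, and depends only on the values of the free variables of $r$. Independence of $M$ follows from (1) and invariance for $q$. Invariance follows from (5.7), because an equivalence of tests induces equivalences of their extensions. The claim about free variables holds because a witness has no additional free variables.

A tame extension of $\gamma$ to two disjoint extensions $X$ and $Y$ is a pair of tame extensions. It follows that $\chi(-;T,\gamma)$ is a ring homomorphism.

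For an arbitrary test $T$, let $\chi(r;T)$ be the product of $\chi(r;U)$ over its components. This is multiplicative in $r$. By (5.2) it is also multiplicative over partitions of $T$ into pieces. We claim that if $r$ is admissible and factorable, and $M\in\mathcal T_n$ is a witness for $\mu$, then

$$\chi(\langle X;\mu;r\rangle;T)=\chi(r;T.X.M).\tag{2}$$

The components $U$ of $T$ partition $T.X.M$ into the pieces $U.X.M$. So we may assume that $T$ is connected and that $r$ is a single prime or power. If $(X,\mu)=(\emptyset,1)$, use (1) and $T.1\simeq T$. Otherwise, for prime $r$, equation (2) is the definition. Finally let $r=\langle Y;\nu;q\rangle$, with $M'\in\mathcal T_n$ a witness for $\nu$. The two sides are

$$\chi\big(q;\,T.(X\cup Y).(M\times M')\big)\quad\text{and}\quad\chi\big(q;\,T.X.M.Y.M'\big),$$

and these tests are equivalent by (5.7). This proves (2).

We now show by induction on $\tau\in\mathcal T_{n+1}$ that $\mathrm{nf}(\tau)$ is admissible and that

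$$N(\tau;T)=\chi(\mathrm{nf}(\tau);T)$$

for every test. This will complete the proof. Admissibility follows from figure 3 and (3.1). For the equation we may assume that $T$ is connected. The cases $1$, $+$, $\times$ and $\Sigma$ follow from (5.3) and (5.4). The case $\Pi$ follows from (5.5) and (2).

Consider $\sigma\to\tau$ with $\sigma\in\mathcal T_n$, and take $X_i$, $\mu_i$ and $M_i$ as in (3.1). By (1) we have $T.\sigma\simeq T.\sigma^\circ$. By (5.7) the latter is partitioned into pieces equivalent to the tests $T.X_i.M_i$. Therefore

$$\begin{aligned}
N(\sigma\to\tau;T)&=\prod_iN(\tau;T.X_i.M_i)=\prod_i\chi(\mathrm{nf}(\tau);T.X_i.M_i)\\
&=\prod_i\chi(\langle X_i;\mu_i;\mathrm{nf}(\tau)\rangle;T)=\chi(\mathrm{nf}(\sigma\to\tau);T).\qquad∎
\end{aligned}$$

**Theorem 3.** *Let $\sigma$ and $\tau$ be first-order types over $\Gamma$, as defined in figure 1. The following conditions are equivalent, and they are decidable.*

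- *(a) $\sigma$ and $\tau$ have equal cardinalities at every assignment in every finite inhabited structure.*
- *(b) $\mathrm{nf}(\sigma)=\mathrm{nf}(\tau)$.*
- *(c) $\sigma$ and $\tau$ are isomorphic over $\Gamma$ for every structure in every elementary topos.*
- *(d) $\sigma$ and $\tau$ are cryptomorphic.*
- *(e) There are bijections $\sigma(\gamma)\to\tau(\gamma)$, for all set-valued structures and assignments, that commute with all isomorphisms of structures.*

*Proof.* Property (3.2) gives (a)$\Rightarrow$(b). Theorems 2 and 1 give (b)$\Rightarrow$(c).

Assume (c). The syntactic category of MLTT is locally cartesian closed and has finite disjoint coproducts [15]. Consider the topos of sheaves on it for the topology generated by finite coproduct decompositions. The Yoneda embedding into this topos is full and faithful, and it preserves finite limits, finite coproducts and dependent products [11]. The images of the type constants thus form a structure in which each first-order type denotes its own image. The isomorphism provided by (c) comes from an isomorphism over $\Gamma$ in the syntactic category. This is (d).

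Assume (d) and interpret the two terms in sets. An isomorphism of structures is itself a structure in the category whose objects are bijections. In that category types and terms are computed separately at the two ends. So the values of the terms commute with the isomorphism, which gives (e). Clearly (e) implies (a).

Finally, (b) is decidable because normal forms are computable. ∎

**Corollary 4.** *For first-order types $\rho$, $\sigma$ and $\tau$, each of the following cryptomorphisms implies that $\sigma$ and $\tau$ are cryptomorphic:*

$$\rho+\sigma\cong\rho+\tau,\qquad\rho\times\sigma\cong\rho\times\tau,\qquad(\rho\to\sigma)\cong(\rho\to\tau),\qquad(\sigma\to\mathbf{Bool})\cong(\tau\to\mathbf{Bool}).$$

*Proof.* In a finite inhabited structure every first-order type is finite and nonempty. So each hypothesis implies (a). ∎

## 6 Extensions and Conclusions

We consider two enlargements of the class of types. The theorem survives the first and fails for the second.

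**Function Symbols.** Take an ordinary finite many-sorted language with function symbols, and read each predicate symbol as a family of sets. Form types from $1$ and the atoms $A(t_1,\dots,t_n)$, where the $t_i$ are terms, using $+$, $\times$, $\to$, and $\Sigma$ and $\Pi$ over the basic sorts.

**Theorem 5.** *For these types, conditions (a), (c), (d) and (e) of Theorem 3 are equivalent and decidable.*

*Proof.* The *pattern* of an atom is obtained by replacing each occurrence of a variable by a hole. Introduce a new family for each pattern in $\sigma$ or $\tau$, with one parameter per hole. This turns $\sigma$ and $\tau$ into types $\sigma'$ and $\tau'$ without function symbols. Condition (c) for $\sigma',\tau'$ implies (c) for $\sigma,\tau$. The implications (c)$\Rightarrow$(d)$\Rightarrow$(e)$\Rightarrow$(a) hold as before. It remains to show that (a) for $\sigma,\tau$ implies (a) for $\sigma',\tau'$.

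Let $D'$ be a finite inhabited structure for the new signature. Let $D$ consist of the formal terms over the basic elements of $D'$, up to a depth exceeding all terms in $\sigma$ and $\tau$. Add one element to each basic sort as the value of all remaining applications. An atom over $D$ arises in at most one way by filling a pattern with elements of $D'$. Give it the corresponding fibre of $D'$ if there is one, and a singleton otherwise.

Replace each basic element $d$ of $D$ by $w_d\geq1$ copies. Let functions return the first copy of their value, and let the families ignore the choice of copy. Fix an assignment in $D'$. The cardinalities of $\sigma$ and $\tau$ are now given by expressions in which $\Sigma$ is a sum weighted by the $w_d$ and $\Pi$ is a product with exponents $w_d$. They agree at positive integer weights, and hence at positive real weights by Lemma C.2.

Set $w_d=1$ for $d\in D'$ and let the other weights tend to $0$. Every subtype has a positive limiting value. The limits for $\sigma$ and $\tau$ are the cardinalities of $\sigma'$ and $\tau'$ in $D'$. ∎

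**Higher-Order Dependence.** Permutations and linear orders show that the counting criterion fails when types may contain axioms. It also fails without axioms if dependence is not first-order. Allow $\Sigma$ to range over arbitrary types. For Boolean terms $b$ and $b'$, allow the type $K(b,b')$, which is $1+1+1$ if they agree and $1$ otherwise. In MLTT this is $1+\mathrm{Id}(b,b')+\mathrm{Id}(b,b')$.

**Theorem 6.** *Among these enlarged types there are two that have equal cardinalities in every finite structure but admit no canonical bijection. Furthermore, no decidable relation on these types is both implied by (d) and implies (a).*

*Proof.* For a finite set $Y$ and $y,y'\in Y$,

$$\big|\Sigma_{h:Y\to\mathbf{Bool}}K(h(y),h(y'))\big|=\begin{cases}3\cdot2^{|Y|}&\text{if }y=y',\\2\cdot2^{|Y|}&\text{otherwise.}\end{cases}\tag{3}$$

For the first claim let $Y=\alpha+(\alpha\to\beta)$, which is never empty. Consider

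$$\Sigma_{f:Y\to Y}\,\Sigma_{y:Y}\,\Sigma_{h:Y\to\mathbf{Bool}}\,K(h(f(y)),h(y))$$

and

$$(Y\to Y)\times(Y\to\mathbf{Bool})\times(Y+Y+1).$$

If $|Y|=n$, exactly $n^n$ of the $n^{n+1}$ pairs $(f,y)$ satisfy $f(y)=y$. By (3) both types have $2^nn^n(2n+1)$ elements. The second has an invariant element, formed from the identity, a constant function and the element of $1$. When $\alpha$ and $\beta$ have two elements each, no element of $Y$ is invariant under all automorphisms. So the first type has no invariant element.

For the second claim we use a theorem of Gurevich (see [9]). Consider implications

$$u_1=v_1\wedge\dots\wedge u_n=v_n\;\Rightarrow\;u_0=v_0$$

between words in letters $f_1,\dots,f_m$. Those valid in all semigroups cannot be recursively separated from those that fail in some finite semigroup.

Let $V=\alpha\to\mathbf{Bool}$ and $Y=(V\to V)^{n+1}$, with pointwise exclusive-or $\oplus$ and zero $0$. Given $f_1,\dots,f_m:\alpha\to\alpha$, a word $u$ denotes a composite function. Let $\hat u:V\to V$ be precomposition with it, and put $d_i=\hat u_i\oplus\hat v_i$. Define

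$$\tau[d]=\Sigma_{f_1,\dots,f_m:\alpha\to\alpha}\;\Sigma_{h:Y\to\mathbf{Bool}}\;K\big(h(0),\,h(d_1,\dots,d_n,d)\big).$$

Suppose the implication is valid. Then $u_0$ is transformed into $v_0$ by finitely many steps exchanging $a\,u_i\,b$ and $a\,v_i\,b$, with $i\geq1$. Summing over these steps writes $d_0$ as a sum of terms $\hat b\circ d_i\circ\hat a$. So $d_0=\ell(d_1,\dots,d_n)$ for a term $\ell$, depending on the $f_j$, with $\ell(0)=0$. The involution

$$(y_1,\dots,y_n,y)\mapsto(y_1,\dots,y_n,\;y\oplus\ell(y_1,\dots,y_n))$$

fixes $0$ and exchanges $(d_1,\dots,d_n,0)$ with $(d_1,\dots,d_n,d_0)$. Composing $h$ with it is a cryptomorphism between $\tau[0]$ and $\tau[d_0]$.

Suppose instead that the implication fails in a finite semigroup. Let $\alpha$ be that semigroup with an identity adjoined. We have $d_i=0$ exactly when $u_i$ and $v_i$ denote the same function. By (3), the difference $|\tau[0]|-|\tau[d_0]|$ is $2^{|Y|}$ times the number of tuples $(f_j)$ satisfying the premises but not the conclusion. Left multiplications give such a tuple, so (a) fails. ∎

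For first-order types, then, cryptomorphism can be tested by counting, and classical and constructive mathematics agree about it. Our proof gives no useful bound on the size of the inverse terms, and we leave open the complexity of the decision problem.

## A The counting properties

**Lemma A.1.** *For each first-order type $\tau$ there is a map assigning to each $\gamma$ and $a\in\tau(\gamma)$ a realizer $\bar a$ of $a$. For fixed $\gamma$, any two elements of $\tau(\gamma)$ with a common realizer are equal.*

*Proof.* Both claims hold for elements of sorts, and we proceed by induction on $\tau$. Pairs are handled componentwise. For sums we fill the unused position with $\bot$, and uniqueness holds because $Z$ is inhabited, so that $\top\neq\bot$.

Every realizer type denotes an internally complete lattice. For a function $f$ put

$$\bar f(u)=\bigvee\{\overline{f(a)}\;:\;u\Vdash a\}.$$

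If $u\Vdash a$, uniqueness for the domain makes this the join of a singleton. So $\bar f\Vdash f$. If $u$ realizes both $f$ and $g$, then $u(\bar a)$ realizes both $f(a)$ and $g(a)$ for every $a$. Hence $f=g$. ∎

**Lemma A.2.** *For a list $\Theta$ of realizer types and a realizer type $U$, the terms of type $U$ in context $\Theta$ denote only finitely many maps.*

*Proof.* It suffices to consider long $\beta\eta$-normal terms. Fix a bound $B$ on the indices of the base types in $\Theta$ and $U$, and consider only contexts and types obeying this bound. A normal term of type $o_j$ with $j>B$ contains no variable and denotes $\bot$ or $\top$. A type of level above $B$ that obeys the bound contains no base type and denotes a singleton.

We continue by downward induction on the level $k\leq B$ of $U$, for all contexts at once. A long normal term of type $U$ consists of abstractions and pairings, in a pattern fixed by $U$, around terms of type $o_k$. The contexts of these terms are fixed by $\Theta$ and $U$. So we may assume $U=o_k$.

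A normal term of type $o_k$ is a lattice polynomial in terms of two kinds. The first kind is $\iota(e)$ with $e:o_{k+1}$. The second is a variable followed by projections and applications. Here the variable has level $k$, so every argument has level $k+1$. There are finitely many choices of variable and of the pattern of projections and applications. By induction, terms of these two kinds denote finitely many maps. A finite subset of a distributive lattice generates a finite sublattice. ∎

**Property (5.1).** Every element of a test has a realizer. By Lemma A.1 a tame section is therefore determined by the map denoted by its term. Now apply Lemma A.2.

**Property (5.2).** A piece is described by a pair of terms $(b,b')$. Its complement is described by $(b',b)$, and its intersection with the piece described by $(c,c')$ is described by $(b\cap c,\,b'\cup c')$. So the pieces form a Boolean algebra, which is finite by (5.1).

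At every realizer type of level $k$, define $\bot$, $e\cup e'$ and $b\cap e$ pointwise, for $b:o_k$. Suppose pieces $U_i$, described by $(b_i,b_i')$, partition $T$. If the terms $e_i$ track sections over the $U_i$, then $\bigcup_i(b_i\cap e_i)$ tracks the combined section. So a section is tame exactly when all its restrictions are, which gives the product formula. Applied to $\mathbf{Bool}$, this shows that the pieces of $U_i$ are the pieces of $T$ contained in $U_i$. The remaining claims follow. The initial object has no components and exactly one section of each type, tracked by $\bot$.

**Properties (5.3) and (5.4).** A section consisting of pairs is tame exactly when both coordinates are. The tags of a tame section of $\sigma+\tau$ describe a piece. Over a connected test the section therefore lies in exactly one summand, where it is tame. Conversely, if $e$ tracks a section of $\sigma$, then $(\top,\bot,e,\bot)$ tracks its image in $\sigma+\tau$, and similarly for $\tau$.

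**Property (5.5).** A term $e$ tracks a section of $\sigma\to\tau$ exactly when $e(u)$, with $u:\|\sigma\|_{k+1}$ a new variable, tracks the corresponding section over $T.\sigma$. Every term in the extended context has this form up to $\beta$-conversion. The case of $\Pi$ is the same.

**Property (5.6).** Let $\theta$ realize an equivalence class if it realizes some member. Sections over $T/{\sim}$ correspond to sections over $T$ whose kernel contains $\sim$. Corresponding sections are tracked by the same terms.

**Property (5.7).** Tameness pulls back by substitution of terms. The listed equivalences are tracked by rearranging tuples. The tags in $T.(\sigma+\tau)$ have type $o_{k+1}$, and applying $\iota$ to them shows that the two summands are pieces. The first is equivalent to $T.\sigma$ by the terms $(b,b',u,u')\mapsto u$ and $u\mapsto(\top,\bot,u,\bot)$. The second is similar.

## B Witnesses

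**Lemma B.1 (Property (3.1)).** *If $\sigma\in\mathcal T_n$ and $[X;\mu]$ is a monomial of $\mathrm{nf}(\sigma)$, then $\mu$ has a witness in $\mathcal T_n$.*

*Proof.* We use induction on $n$ and then on the type. For $n=0$ the normal form is $1$ and we take $\sigma^\circ=1$. The cases $1$, $+$ and $\Sigma$ are immediate. For $\times$, a product of witnesses is a witness. Whenever the lemma holds for $\tau$, the type $\tau^\circ$ has normal form $\mathrm{nf}(\tau)$, and all its free variables are free in $\mathrm{nf}(\tau)$.

The normal form of $\Pi_x\tau$ or $\rho\to\tau$ is a product of factors $\langle X;\mu;\mathrm{nf}(\tau)\rangle$, where $\mu$ has a witness $M\in\mathcal T_{n-1}$. It suffices to treat one factor. If $(X,\mu)=(\emptyset,1)$ the factor is $\mathrm{nf}(\tau)$, and if $\mathrm{nf}(\tau)=1$ it is $1$. Otherwise it is a nonempty product of powers, equal to

$$\mathrm{nf}\big(\Pi_X(M\to\tau^\circ)\big).$$

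A free variable of this type lies outside $X$ and occurs in the sort of a member of $X$, in $\mu$, or in an irreducible factor of $\mathrm{nf}(\tau)$. In each case it is free in one of those powers. So this type is a witness, and it lies in $\mathcal T_n$. ∎

## C Separation of normal forms

We first treat signatures without dependence and then reduce the general case to them.

For a finite set $D$, let $P$ be the ring $R(\emptyset)$ for the signature with one parameterless symbol for each $d\in D$. Its generators are the *weights* $w_d=[\{x_d\};1]$ and the powers. A power is now determined by its prime $q$ and the monomial $m=[X;\mu]\neq1$. We write it as $q^m$, and we write $f^m$ for $\langle X;\mu;f\rangle$. Giving the weights positive real values makes each element of $P$ a real analytic function on $(0,\infty)^D$.

The next lemma is essentially Wilkie's [20]. We derive it from the following case of Ax's theorem [3, Theorem 3]. Suppose that analytic functions $y_1,\dots,y_N$ on a connected open set are linearly independent over $\mathbb Q$ modulo constants. Then the $y_i$ and $e^{y_i}$ generate a field whose transcendence degree over $\mathbb R$ is at least $N$ plus the rank of the Jacobian of the $y_i$.

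**Lemma C.1.** *A nonzero element of $P$ denotes a nonzero function.*

*Proof.* Consider a finite set $W$ of powers and a finite set $Q$ of nonconstant primes containing the weights. Assume that every member of $Q$ and every exponent in $W$ is a polynomial in the weights and $W$. Assume also that every base in $W$ is constant or lies in $Q$.

The field generated over $\mathbb R$ by $W\cup Q$ and their logarithms is then generated by the weights, $W$ and $\log Q$. These are $|D|+|W|+|Q|$ functions. The logarithms of the weights already have Jacobian rank $|D|$. So by Ax's theorem statement (i) below implies statement (ii).

- (i) The logarithms of the members of $W\cup Q$ are linearly independent over $\mathbb Q$ modulo constants.
- (ii) The weights, the members of $W$, and the logarithms of the members of $Q$ are algebraically independent over $\mathbb R$.

Statement (i) holds when $W$ is empty and $Q$ consists of the weights. We show that it is preserved by two steps.

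First add to $Q$ a new nonconstant prime that is a polynomial in the weights and $W$. A failure of (i) would make a nontrivial product of integer powers of distinct nonconstant irreducible polynomials constant. By (ii) this would be a formal identity, contradicting unique factorization.

Second add to $W$ a new power whose exponent is a monomial in the weights and $W$, and whose base is constant or in $Q$. The logarithms in (i) are then functions $m\log q$ for distinct pairs $(m,q)$, with $m\neq1$ whenever $q$ is constant. They are independent modulo constants by (ii) and the linear independence over $\mathbb Q$ of the logarithms of the prime numbers.

These steps can include any finite set of powers in $W$. The lemma now follows from (ii). ∎

The next observation goes back to Macintyre [14].

**Lemma C.2.** *Let $f$ be analytic on $(0,\infty)^D$ and definable in the real exponential field. If $f$ vanishes at all positive integer points, then $f=0$.*

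*Proof.* The real exponential field is o-minimal [21]. So a definable analytic function of one positive variable with infinitely many zeros vanishes on an interval, and hence everywhere. Apply this to one variable at a time. ∎

**Expansions.** We return to an arbitrary signature. A context $D$ is itself a finite structure, in which the fibre of a sort is the set of variables of that sort in $D$. Every context lies in an inhabited one: go through the symbols in order and add a variable to each empty fibre.

For an inhabited context $D$ and an assignment $\gamma$ from $\Gamma$ to $D$, define an additive map $E(-;\gamma):R(\Gamma)\to P$ by

$$E([X;\mu];\gamma)=\sum_\delta w_\delta\,E(\mu;\delta),\qquad
E(\langle X;\mu;q\rangle;\gamma)=\prod_\delta E(q;\delta)^{\,w_\delta E(\mu;\delta)}.\tag{4}$$

Here $\delta$ ranges over the extensions of $\gamma$ to $X$, we put $w_\delta=\prod_{x\in X}w_{\delta(x)}$, and $E(\mu;\delta)$ is the product over the factors of $\mu$.

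**Lemma C.3.** *The map $E(-;\gamma)$ is a well-defined ring homomorphism. It takes generators to positive nonconstant elements, powers to nonempty products of powers, and primes to factorable elements other than $1$.*

*Proof.* We use induction on height. Since $D$ is inhabited, at least one $\delta$ exists in (4). By induction each base there is factorable and not $1$, and each exponent is a monomial other than $1$. This gives the claims for powers and for the other generators. The value depends only on the free variables, and assignments to disjoint extensions are independent. So the map is a ring homomorphism.

Let $q$ be prime, with $qq'=p$ positive. Then $E(q)$ divides the positive element $E(p)$. Its coefficient sum is a value of $q$ at positive numbers and is therefore positive. So $E(q)$ is factorable.

If $q$ is constant then $E(q)=q\neq1$. Otherwise grade $R(\Gamma)$ by giving each generator the total degree of its image. The map $E$ does not increase degrees, and it preserves the degree of $p$ because nothing cancels. So it preserves the degrees of both $q$ and $q'$. Hence $E(q)$ is nonconstant. ∎

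By multiplicativity, the second formula in (4) holds with any factorable element in place of $q$.

For $\Gamma\subseteq D$, write $E_D$ for the expansion at the inclusion. Say that a statement holds *eventually* if it holds for every inhabited context $D$ containing some fixed context. A *power ratio*, over $\Gamma$ or in $P$, is a quotient of two products of powers.

**Lemma C.4.** *The following hold for every $h$ and $\Gamma$.*

- *(A) Distinct products of powers over $\Gamma$ of height at most $h$ eventually have distinct expansions.*
- *(B) If $r\in R_h(\Gamma)$ is nonzero, then eventually $E_D(r)\neq0$.*
- *(C) If $r,s\in R_h(\Gamma)$ are nonzero and $r/s$ is not a power ratio, then eventually $E_D(r)/E_D(s)$ is not a power ratio.*

*Proof.* Statement (A) is trivial at height $0$. We show that (A) implies (B) and (C) at the same height, and that these imply (A) at the next height.

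For an extension $X$ of $\Gamma$, define the *$X$-coefficient* $r_X$ additively by

$$[Y;\mu]_X=\sum_\varphi\varphi\mu,$$

where $\varphi$ ranges over the isomorphisms from $Y$ to $X$. This is a polynomial in the powers over $\Gamma\cup X$. By its *terms* we mean the products of powers occurring in it. Distinct monomials of $r$ contribute disjoint sets of terms. So $r_X\neq0$ whenever $r$ has a monomial whose set of bound variables is isomorphic to $X$.

Suppose $\Gamma\cup X\subseteq D$ and put $w_X=\prod_{x\in X}w_x$. In (4) we have $w_\delta=w_X$ exactly when $\delta$ maps the bound variables isomorphically onto $X$. Regard $E_D(r)$ as a polynomial in the weights whose coefficients are polynomials in the powers. Then

$$\text{the coefficient of }w_X\text{ in }E_D(r)\text{ is }E_D(r_X).\tag{5}$$

*Proof of (B).* Choose $X$ with $r_X\neq0$. By (A) over $\Gamma\cup X$, its terms eventually have distinct expansions. Now apply (5).

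*Proof of (C).* Choose a finite family $\mathcal Y$ of extensions containing a copy of the bound set of each monomial of $r$ or $s$. Choose $X$ disjoint from all of them with $s_X\neq0$. Consider the terms of $r_Y$ and $s_Y$ for $Y\in\mathcal Y\cup\{X\}$, together with all products of two such terms. By (A), eventually $E_D$ is injective on this finite set.

For such a $D$, suppose $E_D(r)=u\,E_D(s)$ with $u$ a power ratio. By (5) we have $E_D(r_Y)=u\,E_D(s_Y)$ for all these $Y$. Taking $Y=X$ shows that $u=E_D(\xi)/E_D(\eta)$ for a term $\xi$ of $r_X$ and a term $\eta$ of $s_X$. Injectivity then gives

$$\eta\,r_Y=\xi\,s_Y\qquad(Y\in\mathcal Y).$$

Some $Y\in\mathcal Y$ has $s_Y\neq0$. So $\xi/\eta$ is a rational function of the powers over $\Gamma\cup Y$, and also of the powers over $\Gamma\cup X$. Its expression $\xi'/\eta'$ in lowest terms therefore involves only powers over $\Gamma$. All the $Y$-coefficients of $\eta'r-\xi's$ with $Y\in\mathcal Y$ vanish. Hence $\eta'r=\xi's$, contrary to hypothesis.

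*Proof of (A) at height $h+1$.* Write the quotient of the two products as $\prod_i\pi_i^{e_i}$, where the $e_i$ are nonzero integers and the $\pi_i=\langle X_i;\mu_i;q_i\rangle$ are distinct. Let $X$ be one of the $X_i$ of least cardinality. Consider the pairs $(i,\varphi)$ in which $\varphi$ is an isomorphism from $X_i$ to $X$. For each $\nu$ of the form $\varphi\mu_i$ put

$$\rho_\nu=\prod_{(i,\varphi)\,:\,\varphi\mu_i=\nu}(\varphi q_i)^{e_i}.$$

Two pairs in this product that give the same prime also give the same power $\pi_i$, and so have the same index $i$. Thus nothing cancels, and $\rho_\nu$ is not a power ratio. By (A) and (C) at height $h$, eventually the monomials $E_D(\nu)$ are distinct and no $E_D(\rho_\nu)$ is a power ratio.

Fix such a $D$. Choose $\nu$ with $E_D(\nu)$ minimal under divisibility, and put $m=w_XE_D(\nu)$. By Lemma C.3 we have $m\neq1$. We look for generators of the form $p^m$ in

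$$\prod_iE_D(\pi_i)^{e_i}=\prod_{i,\delta}\Big(E(q_i;\delta)^{\,w_\delta E(\mu_i;\delta)}\Big)^{e_i}.$$

The factor indexed by $(i,\delta)$ can contain such a generator only if $w_\delta E(\mu_i;\delta)$ divides $m$. Then $w_\delta$ divides $w_X$, and minimality of $|X|$ makes $\delta$ an isomorphism $\varphi$ from $X_i$ to $X$. Also $E_D(\varphi\mu_i)$ divides $E_D(\nu)$, so $\varphi\mu_i=\nu$ by minimality and distinctness.

It follows that for each prime $p$ of $P$, the multiplicity of $p^m$ in the displayed product equals the multiplicity of $p$ in $E_D(\rho_\nu)$. This is nonzero for some $p$, since $E_D(\rho_\nu)$ is not a power ratio. So the displayed product is not $1$. ∎

**Lemma C.5 (Property (3.2)).** *First-order types over $\Gamma$ that have equal cardinalities at every assignment in every finite inhabited structure have the same normal form.*

*Proof.* Let $D\supseteq\Gamma$ be an inhabited context with positive integer weights. Form a finite inhabited structure $D_w$ by replacing each element $d$ of each fibre by $w_d$ copies. The fibre over a tuple of copies consists of the copies of the elements in the original fibre.

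For every type $\tau$ and assignment $\gamma$ in $D$, the cardinality of $\tau$ at any lift of $\gamma$ to $D_w$ is the value of $E(\mathrm{nf}(\tau);\gamma)$. This follows by induction on $\tau$ from figure 3 and (4). A sum over the copies of $d$ multiplies by $w_d$, and a product over them raises to the power $w_d$. For $\sigma\to\tau$, the exponents in (4) add up to the expansion of $\mathrm{nf}(\sigma)$.

The hypothesis thus says that $E_D(\mathrm{nf}(\sigma)-\mathrm{nf}(\tau))$ vanishes at all positive integer weights. By Lemmas C.2 and C.1 it is zero in $P$. This holds for every such $D$, so $\mathrm{nf}(\sigma)=\mathrm{nf}(\tau)$ by Lemma C.4(B). ∎

## References

[1] T. Altenkirch. From high school to university algebra. Manuscript, University of Nottingham, 2008.

[2] T. Altenkirch. Hereditary permutations for simple types revisited: A baby case for University Algebra. arXiv:2611.26507, 2026.

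[3] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 252–268, 1971.

[4] S. Chaudhuri and M. Y. Vardi. Optimization of real conjunctive queries. In *PODS*, 1993.

[5] H. Chen and S. Mengel. The logic of counting query answers. arXiv:1501.07195, 2015.

[6] A. Dawar, T. Jakl and L. Reggio. Lovász-type theorems and game comonads. In *LICS*, 2021. arXiv:2105.03274.

[7] M. Fiore, R. Di Cosmo and V. Balat. Remarks on isomorphisms in typed lambda calculi with empty and sum types. *Annals of Pure and Applied Logic* 141, 35–50, 2006.

[8] E. Grädel and V. Tannen. Semiring provenance for first-order model checking. arXiv:1712.01980, 2017.

[9] Y. Gurevich and H. R. Lewis. The word problem for cancellation semigroups with zero. *Journal of Symbolic Logic* 49, 184–191, 1984.

[10] D. Ilik. Axioms and decidability for type isomorphism in the presence of sums. In *CSL-LICS*, 2014. arXiv:1401.2567.

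[11] P. T. Johnstone. *Sketches of an Elephant*. Oxford University Press, 2002.

[12] A. Joyal. Une théorie combinatoire des séries formelles. *Advances in Mathematics* 42, 1–82, 1981.

[13] L. Lovász. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 321–328, 1967.

[14] A. Macintyre. The laws of exponentiation. In *Model Theory and Arithmetic*, Lecture Notes in Mathematics 890. Springer, 1981.

[15] M. E. Maietti. Modular correspondence between dependent type theories and categories including pretopoi and topoi. *Mathematical Structures in Computer Science* 15, 1089–1149, 2005.

[16] M. Makkai. First order logic with dependent sorts, with applications to category theory. Manuscript, McGill University, 1995.

[17] D. McAllester. Isomorphism within set-theoretic type theory. arXiv:1407.7274.

[18] J. van Oosten. *Realizability: An Introduction to its Categorical Side*. Elsevier, 2008.

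[19] S. V. Soloviev. The category of finite sets and Cartesian closed categories. *Journal of Soviet Mathematics* 22, 1387–1400, 1983.

[20] A. J. Wilkie. On exponentiation: a solution to Tarski's high school algebra problem. *Quaderni di Matematica* 6, 107–129, 2000.

[21] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094, 1996.
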